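# Bounding the Gain from Multiple Stops and Action Selection in the Intrusion Prevention Stopping Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the stopping game of Hammar and Stadler, in which a defender applies $L$ defensive actions in a fixed order against an attacker that decides when to start and abort an intrusion. We ask how much the defender gains by stopping several times, and how much more it could gain by selecting actions during play. Let $R$ be the reward parameter for stopping during an intrusion, $d$ the loss per step of intrusion, $H_L$ the harmonic number, and $\kappa=(R+Ld)/(R+d/H_L)$. For all observation distributions and monotone prevention probabilities, we prove that one stop, with a bundle of actions fixed in advance, loses at most $\kappa+3$ times as much as unrestricted selection and bundling. No factor below $\kappa$ is possible. Moreover, some fixed order is within a factor $4+Ld/R$ of the unrestricted optimum. In the regime where $RH_L+Ld$ is negligible compared with the loss, the worst-case factor for one stop is exactly $e$, the factor for $n$ stops along a given order is $1+\Theta(1/n)$, and the worst-case gain from action selection lies between $e/(e-1)$ and $e$.

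## I. Introduction

An automated defense must decide when to respond to a suspected intrusion and which response to apply. Hammar and Stadler [1], [2] model the first decision as an optimal stopping game, which extends their work on static attackers [3]. Their defender may stop several times, and each stop applies the next action on a fixed list. They name multiple stops as one way in which the game generalizes Dynkin games [4], and they leave the selection of actions to future work.

In this paper, we bound what both features can contribute. The number of actions is arbitrary and the actions may interact in any monotone way. The attacker sees every alert, so it can wait until false alarms have used up the defender's stops.

We obtain three results. First, we give a lower bound on the loss of every defender that selects and bundles actions freely. For the reward parameters of [1], such a defender improves on the best fixed order by a factor of at most $4.35$, and on the best single bundle by at most $4.33$. Second, we determine the worst-case gain over a single bundle up to an additive constant $3$ for all $L$, $R$ and $d$. Third, when the immediate rewards of stopping are negligible, we show that this gain is exactly $e$ and that $n$ stops along a given order leave a worst-case gap of $1+\Theta(1/n)$.

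## II. The Use Case with Selectable Actions

A defender monitors the alerts of an IT infrastructure. Its defensive actions, such as revoking certificates or dropping traffic, stay in force once applied. Together they give a chance of preventing an ongoing intrusion in each time-step. An action is costly if no intrusion is under way. One special action blocks the gateway and ends the game.

We call an order of the actions a *playbook*. In [1], the defender follows a playbook one action at a time. We compare it with a stronger defender, which may apply any set of actions at any time, and with a simpler one, which prepares one bundle and only decides when to apply it.

## III. Formalizing the Use Case

We write $R=R_{st}$, $c=-R_{cost}$ and $d=-R_{int}$ for the reward parameters of [1]. All three are positive. The discount factor is $\gamma\in(0,1)$, and $H_l=\sum_{j=1}^{l}1/j$.

**Configurations.** The set $N$ consists of $L$ actions, including the gateway block $g$. A *configuration* is a subset of $N\setminus\{g\}$ or $N$ itself. A playbook is an ordering of $N$ that ends with $g$. A configuration $A$ has the weight
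$$w(A)=H_L-H_{L-|A|}$$
and a prevention probability $\phi(A)\in[0,1]$, which is non-decreasing under inclusion.

**Actions and losses.** The state is $0$ (no intrusion) or $1$ (intrusion). Play starts in state $0$ with $A=\emptyset$. In each step the defender moves from $A$ to a configuration $A'\supseteq A$. The move is a *stop* if $A'\ne A$. The attacker acts simultaneously.

- In state $0$, the defender loses $c\,(w(A')-w(A))$. The attacker waits or starts the intrusion, which makes the next state $1$.
- In state $1$, the attacker may abort, which ends the game without further loss. Otherwise the loss is $d$ if $A'=A$ and $-R\,(w(A')-w(A))$ if $A'\neq A$. The intrusion is then prevented, and the game ends, with probability $\phi(A)$.

The game also ends when $A'=N$. A single action taken with $l$ actions remaining has cost $c/l$ and reward $R/l$, as in [1]. The cost and the reward of a bundle are the sums over its actions.

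**Observations.** After each step, an observation from a finite set is drawn from $f_s$, where $s$ is the new state. The defender sees the observations and its own moves. The attacker sees the whole past. The pair $(f_0,f_1)$ is *TP2* if $f_1/f_0$ is non-decreasing.

**Objective.** Strategies may be randomized and history-dependent. The *loss* of a variant of the game is the minimum, over defender strategies, of the worst-case expected discounted loss. The minimum exists because the strategy space is compact and $\gamma<1$. We consider the following variants.

| Loss | Stops available to the defender |
|---|---|
| $V_{\rm free}$ | any stop |
| $V_{\rm sel}$ | one action per stop, selected during play |
| $V_\sigma$ | one action per stop, following the playbook $\sigma$ |
| $V_{\sigma,n}$ | moves to at most $n$ prefixes of $\sigma$, chosen optimally in advance and known to the attacker |

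We set $V_{\rm ord}=\min_\sigma V_\sigma$ and $V_n=\min_\sigma V_{\sigma,n}$. The variant with loss $V_\sigma$ is the game of [1], and $V_1$ is the loss of the best single bundle.

## IV. Game-Theoretic Analysis

### A. Bounding the Gain from Stops and Selection

Define
$$\kappa=\frac{R+Ld}{R+d/H_L}\ge1,\qquad Q=RH_L+Ld .$$
During an intrusion, a stop earns a reward and suspends the loss $d$ for one step. The number $Q$ bounds the total of these immediate benefits in an episode. The number $\kappa$ compares the immediate benefit per unit of cost for the smallest and the largest stop.

**Theorem 1.** *For every instance of the game in Section III and every playbook $\sigma$, the following holds.*

*(A)* $\;V_{\sigma,1}\le(\kappa+3)V_\sigma$, $\;V_1\le(\kappa+3)V_{\rm free}$, *and* $\;V_{\rm ord}\le(4+Ld/R)\,V_{\rm free}$.

*(B)* $\;V_{\sigma,1}\le e\,(V_\sigma+Q)$ *and* $\;\max\{V_1,V_{\rm ord}\}\le e\,(V_{\rm free}+Q)$.

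*(C)* $\;V_{\sigma,n}\le\big(1+\frac4{n-1}\big)(V_\sigma+Q)$ *for all* $n\ge2$.

*Proof.* See Appendices A–D. ∎

Part (A) limits what any method for action selection can achieve in this model. It needs no TP2 assumption, and its factors do not depend on $c$, $\gamma$, $\phi$ or the observations. The evaluation in [1] uses $L=7$, $R=20$ and $d=1$, which gives the factors $4.33$ and $4.35$ quoted above.

Parts (B) and (C) are informative when $Q$ is small compared with the loss, that is, when actions matter mainly through their lasting effect $\phi$. This is not the case for the parameters of [1].

### B. Our Construction: Simulation with Restarts

Let
$$h(A)=\frac{d}{1-\gamma(1-\phi(A))}\quad(A\ne N),\qquad h(N)=0 .$$
This is the loss from an intrusion if the defender stays at $A$. It is non-increasing in $A$.

Fix a family $\mathcal F$ of configurations that contains $\emptyset$ and $N$. In the *reference game*, the defender moves freely within $\mathcal F$. A *position* $u$ consists of a configuration $A_u\in\mathcal F$ and a defender strategy for the reference game started at $A_u$. A *successor* of $u$ is obtained by drawing the first move of this strategy and feeding it one observation.

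The restricted defender simulates a reference strategy without executing its moves.

**Algorithm 1.** *Input:* a position $u_0$, a threshold $\eta\ge0$, a restart rule $v(u)\in\{u,u_0\}$, and penalties $p(u)\ge0$.

1. Let $A^*$ be a configuration of least weight in $\mathcal F$ with $h(A^*)\le\eta$. Set $u\leftarrow u_0$.
2. While $h(A_u)>\eta$, run $\mathrm{Deter}(p(u))$ and replace $u$ by a successor of $v(u)$, using the observation that follows the last step of Deter.
3. Apply the missing actions of $A^*$ without pausing, and never stop again.

The procedure Deter, defined in Appendix A, uses random stops to discourage a continuing intrusion. In *one-stop mode*, the only available stop is the bundle $A^*$, and the algorithm halts once it is used. In *playbook mode*, the algorithm follows a playbook that has $A^*$ as a prefix.

Restarts compensate for the prevention that the simulated actions would have provided. They could also multiply the cost of false alarms. We avoid this by restarting from a configuration that minimizes a weighted sum of past cost and future loss (Lemma 2).

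## V. Instances That Limit Further Improvement

**Theorem 2.** *Let $\varepsilon>0$. Each of the following inequalities holds for some instance with TP2 observations and a positive left-hand side.*

*(A)* $\;V_1\ge(\kappa-\varepsilon)V_\sigma$ *for all $\sigma$. Here $L,R,d,\gamma,\phi$ can be prescribed arbitrarily.*

*(B)* $\;V_1\ge(e-\varepsilon)(V_\sigma+Q)$ *for some $\sigma$.*

*(C)* $\;V_n\ge\big(\sec^{n+1}\frac{\pi}{2n+2}-\varepsilon\big)(V_\sigma+Q)$ *for some $\sigma$, where $n\ge1$ is prescribed.*

*(D)* $\;V_{\rm ord}\ge\big(\frac e{e-1}-\varepsilon\big)(V_{\rm sel}+Q)$.

*In (B)–(D) we can also require $Q\le\varepsilon V_{\rm free}$ and $Ld/R\le\varepsilon$.*

*Proof.* See Appendices E–F. ∎

Part (A) shows that the factor $\kappa+3$ cannot be lowered by more than $3$. Part (B) shows that the factor $e$ for one stop is optimal. The factor in (C) satisfies $\sec^{n+1}\frac{\pi}{2n+2}\ge1+\frac{\pi^2}{8(n+1)}$, so the order $1/n$ in Theorem 1.C is optimal. Part (D) shows that selection can beat every playbook by a constant factor.

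In the instances for (B)–(D), rarer alerts justify more expensive and more effective configurations. These are worst-case constructions with very large $L$.

## VI. Related Work

### A. Stopping Games in Network Security

The papers [1]–[3] study threshold structure and learning for a given list of actions. The closest work on selection is [5], which separates the choice of a response from its timing when computing best responses in a larger game. Learned policies are compared with a playbook by simulation in [6]. General solution methods for one-sided partially observed games appear in [7]. We know of no earlier bound on the gain from multiple stops or from selection in the game of [1].

### B. Change Detection and Online Algorithms

Our proofs borrow several ideas. Restarting a sequential test goes back to Page [8], and Ritov [9] analyzes Page's test against an adversary that chooses the change time from past observations. Restarts also bound the running time of Las Vegas algorithms [10]. Certifying a strategy with one bound per hidden state is standard [7].

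Averaging over a threshold with an exponential density is familiar from ski rental [11]. The constants $4$ and $e$ also occur in online bidding [12], where they measure the cost of escalating toward an unknown target. Here they bound the benefit of escalating. Ratios such as $V_{\rm ord}/V_{\rm sel}$ are adaptivity gaps in the sense of [13].

## VII. Conclusion and Future Work

In the intrusion prevention stopping game, multiple stops and action selection together gain at most a factor $\kappa+3$ over one bundle, and multiple stops alone can gain arbitrarily close to $\kappa$. When $Q$ is negligible, the worst-case factor is exactly $e$.

Three gaps remain. For $\kappa\to1$ with unrestricted $Q$, the best factor for one stop lies between $e$ and $4$. For negligible $Q$, the best factor for selection lies between $e/(e-1)$ and $e$. Finally, we do not know whether the term $Ld/R$ is needed in the bound on $V_{\rm ord}$.

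## Appendix A: Analysis of Algorithm 1

We use the reference game and its *plain version*, in which a continuing intrusion causes the loss $d$ in every step, whatever the defender's move. On every play, the plain loss exceeds the original loss by an amount in $[0,Q]$.

Let $V(A)$ be the loss of the version in use, started in state $0$ at $A$, with $V(N)=0$. If $\mathcal F$ contains all configurations, then $V(\emptyset)=V_{\rm free}$. If $\mathcal F$ consists of the prefixes of $\sigma$, then $V(\emptyset)\le V_\sigma$ and $A^*$ is a prefix of $\sigma$. In the plain version, $V(\emptyset)$ grows by at most $Q$. It therefore suffices to bound losses in terms of $V(\emptyset)$.

Let $x(u)$ and $y(u)$ be the worst-case losses of the position $u$ in states $0$ and $1$. Both vanish if $A_u=N$. Let $P_sF(u)$ be the mean of $F$ at a successor of $u$ when the observation is drawn from $f_s$. For the first move $A'$ of $u$, put
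$$k(u)=\mathbb E[w(A')-w(A_u)],\qquad r(u)=Rk(u)+d\,\mathbb P[A'\ne A_u],\qquad m(u)=\gamma P_1y(u).$$
In the plain version, put $r=0$ instead. For $A_u\ne N$, the attacker's Bellman equations are
$$x=ck+\gamma\max\{P_0x,P_1y\},\qquad y=\max\{0,\;d-r+(1-\phi(A_u))m\}.\tag{1}$$
We have $m\le x$ and $0\le y(u)\le h(A_u)$. Every stop adds weight at least $1/L$, so $r\le(R+Ld)k$.

**The procedure Deter$(p)$.** In one-stop mode, apply $A^*$ with probability $q=\min\{1,p/(d+Rw(A^*))\}$.

In playbook mode, let $l$ actions remain and put $R_i=R/(l-i)$. Use the first case that applies.

1. If $p\le d+R_0$, stop with probability $p/(d+R_0)$.
2. If $p-d\ge\sum_{i<l}\gamma^iR_i$, take all remaining stops in consecutive steps.
3. Otherwise choose $1\le j<l$ and $z\in[0,R_j]$ with $\sum_{i<j}\gamma^iR_i+\gamma^jz=p-d$. Take $j$ consecutive stops. In the following step, stop with probability $(d+z)/(d+R_j)$.

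Set $\rho=R+d/H_L$ in one-stop mode and $\rho=R$ in playbook mode. Call $u$ *critical* if $h(A_u)\le\eta$.

**Lemma 1.** *Let $X,Y\ge0$ be bounded functions on the positions with $A_u\supseteq A_{u_0}$. Assume that $p\equiv0$ or that $Y\ge\eta$ everywhere. Assume that at critical positions*
$$X(u)\ge cw(A_u)+\gamma\eta,\qquad Y(u)\ge\eta,\tag{2}$$
*and that at all other positions, with $v=v(u)$,*
$$X(u)\ge cp(u)/\rho+\gamma\max\{P_0X(v),P_1Y(v)\},\tag{3}$$
$$Y(u)\ge d-p(u)+\gamma P_1Y(v).\tag{4}$$
*Then Algorithm 1 has worst-case loss at most $X(u_0)$.*

*Proof.* We reveal $u$ to the attacker at the start of each iteration, which can only help it. We claim that $X(u)$ and $Y(u)$ bound the remaining loss in states $0$ and $1$. Since they are bounded and $\gamma<1$, it suffices to check one iteration with $X$ and $Y$ as continuation losses.

Let $u$ be critical. Completing $A^*$ costs at most $cw(A^*)\le cw(A_u)$ in state $0$ and causes no positive loss in state $1$. Afterwards an intrusion causes at most $h(A^*)\le\eta$. From state $0$, it begins no earlier than the next step. The claim follows from (2).

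Now let $u$ be non-critical, and write $p=p(u)$ and $G=P_1Y(v)$.

*One-stop mode.* The expected cost in state $0$ is $qcw(A^*)\le cp/\rho$. If $q>0$, then $Y\ge\eta$ everywhere, so the loss after the stop is at most $\eta\le G$ in either state. Thus (3) covers state $0$. In state $1$, the loss is at most $\max\{0,d-p+\gamma G\}$ if $q<1$, and at most $\eta\le Y(u)$ if $q=1$.

*Playbook mode.* A stop with reward $R_i$ costs $cR_i/R$. In each of the three cases, the expected discounted cost in state $0$ is therefore at most $cp/R$. In case 3 we use that the random stop has expected cost at most $c(d+z)/R$.

The loss in state $1$ is at most $\max\{0,d-p+\gamma G\}$ in case 1, and at most $0$ in case 2. In case 3, a continuing intrusion causes the expected losses $-R_0,\dots,-R_{j-1},-z$. Backward induction over the attacker's option to abort gives the bound $\max\{0,d-p+\gamma^{j+1}G\}$. Since these expected losses are non-positive, an intrusion started during Deter adds at most $\gamma G$ to the cost incurred in state $0$. Hence (3) and (4) give the claim. ∎

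Given $C\ge2$, let $A_0$ minimize $cw(A)+CV(A)$ over $\mathcal F$. Let $u_0$ be an optimal position at $A_0$, and put
$$\xi=x(u_0)=V(A_0),\qquad K=cw(A_0)+C\xi\le C\,V(\emptyset).$$
For $A_u\supseteq A_0$, define
$$X(u)=2cw(A_u)-cw(A_0)+Cx(u).$$

**Lemma 2.** *We have $X(u_0)=K$ and $X(u)\ge cw(A_u)+C\xi\ge K$. If $A_u\ne N$, then $X^-(u):=X(u)-(C-2)ck(u)$ satisfies*
$$X^-(u)\ge\max\{\gamma P_0X(u),\;cw(A_0)+Cm(u)\}.$$

*Proof.* The first statement follows from $cw(A_u)+Cx(u)\ge K$. For the second, put $W=2c(w(A_u)+k(u))-cw(A_0)$, so that $W\ge cw(A_0)\ge0$. By (1), $X^-=W+C\gamma\max\{P_0x,P_1y\}$, whereas $P_0X=W+CP_0x$. ∎

## Appendix B: Proof of Theorem 1.A

We use the original reference game. Let $\bar\kappa=(R+Ld)/\rho\ge1$. It equals $\kappa$ in one-stop mode and $1+Ld/R$ in playbook mode. Take $X$ from Lemma 2 and set
$$C=\bar\kappa+3,\quad\lambda=1+1/\bar\kappa,\quad\eta=(\bar\kappa+1)\xi,\quad p=\lambda r,\quad Y=\lambda y+\eta .$$
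Let $v(u)=u$ if $m(u)\le\xi$, and $v(u)=u_0$ otherwise. Condition (2) holds by Lemma 2.

Let $u$ be non-critical. Write $\phi=\phi(A_u)$ and $\mu=m(v)$. Then $\mu\le\min\{m(u),\xi\}$ and $\gamma P_1Y(v)=\lambda\mu+\gamma\eta$.

*Condition (4).* Since $\phi\eta\le\phi\,h(A_u)\le d$, we have
$$\lambda\phi\mu\le\lambda\phi\xi=(\lambda-1)\phi\eta\le(\lambda-1)d .$$
By (1), it follows that
$$Y(u)\ge\lambda(d-r+\mu-\phi\mu)+\eta\ge d-p+\lambda\mu+\gamma\eta .$$

*Condition (3).* We have $cp/\rho\le\lambda\bar\kappa\,ck=(C-2)ck$. So it suffices to show that $X^-(u)$ dominates both $\gamma P_1Y(v)$ and $\gamma P_0X(v)$.

Lemma 2 gives $X^-(u)\ge C\mu$ and $X^-(u)\ge\gamma P_0X(u)\ge\gamma C\xi$. As $\lambda\le2$,
$$\lambda\mu+\gamma\eta\le\frac{\lambda+\bar\kappa+1}{C}\,X^-(u)\le X^-(u).$$
If $m(u)\le\xi$, then $v=u$ and Lemma 2 gives $X^-(u)\ge\gamma P_0X(v)$. Otherwise it gives $X^-(u)\ge K=X(u_0)\ge\gamma P_0X(u_0)$.

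By Lemma 1, the loss is at most $K\le(\bar\kappa+3)V(\emptyset)$. ∎

## Appendix C: Proof of Theorem 1.B

We use the plain version with $C=e$, $p\equiv0$, and $X$ from Lemma 2. If $A_0=N$, Lemma 1 applies with $\eta=0$ and $Y=0$. Otherwise $\xi>0$, because the defender either pays for reaching $N$ at once or suffers a step of intrusion. Put $D=e\xi/\gamma$.

Let $\theta(u)=1-\gamma(1-\phi(A_u))$ if $A_u\ne N$, and $\theta(u)=1$ otherwise. Run the chain of successors under $f_1$, and kill it at each position $u$ with probability $\theta(u)$. Let $Z$ be the value of $h$ at the position where it is killed. Equation (1) reads $y=\theta h+(1-\theta)P_1y$, so $y(u)=\mathbb E_uZ$. For $\eta\in[0,D]$, define
$$Y(u)=\mathbb E_u\big[(Z+D)\mathbf 1\{Z>\eta\}+\eta\,\mathbf 1\{Z\le\eta\}\big].$$

We first choose $\eta$ such that $P_1Y(u_0)\le D$. Start the chain at a successor of $u_0$ under $f_1$, and put $z=Z/D$ and $t=\eta/D$. Then $\mathbb Ez=m(u_0)/(\gamma D)\le1/e$, and
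$$1-P_1Y(u_0)/D=\mathbb E\big[(1-t)\mathbf 1\{z\le t\}-z\mathbf 1\{z>t\}\big].$$
Integrate the expression in brackets against $e^{-t}\,dt$ over $[0,1]$. The result is $1/e-z$ for $z\le1$, and it is $-z(1-1/e)\ge1/e-z$ for $z>1$. Its expectation is non-negative, so a suitable $t$ exists.

Let $v(u)=u$ if $P_1Y(u)\le D$, and $v(u)=u_0$ otherwise. Then $P_1Y(v)\le\min\{D,P_1Y(u)\}$.

At a critical position we have $Z\le\eta$, so $Y=\eta$. Moreover $X(u)\ge cw(A_u)+\gamma D$ by Lemma 2. This proves (2).

At a non-critical position, $\theta\ge\gamma\phi(A_u)$ gives
$$Y(u)=d+\theta D+\gamma(1-\phi(A_u))P_1Y(u)\ge d+\gamma P_1Y(v),$$
which is (4). Finally, Lemma 2 gives $X(u)\ge\gamma P_0X(u)$ and $X(u)\ge K\ge\max\{\gamma P_0X(u_0),\gamma D\}$, which proves (3).

In both modes, Lemma 1 bounds the loss by $K\le eV(\emptyset)$. ∎

## Appendix D: Proof of Theorem 1.C

We use the plain version on the prefixes of $\sigma$. Let $u_0$ be an optimal position at $\emptyset$, and set
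$$\xi=V(\emptyset)>0,\quad D=\xi/\gamma,\quad\epsilon=\frac2{n-1},\quad\lambda=1+\epsilon,\quad\psi(A)=\frac D{D+h(A)} .$$
For $0\le j\le n$, let $B_j$ be the shortest prefix with $\psi(B_j)\ge j/(n+1)$. Thus $B_0=\emptyset$.

The defender keeps a simulated position $u$, initially $u_0$, and a real configuration $B$. In each step it sets $v=u$ if $m(u)\le\xi$, and $v=u_0$ otherwise. It draws the move $A'$ of $v$ and moves to the largest $B_j\subseteq A'$, unless $B$ already contains that set. It then replaces $u$ by the corresponding successor of $v$. Once $A_u=N$, it takes no further stops. This rule maintains
$$\psi(A_u)-\psi(B)\le1/(n+1).\tag{5}$$

As in Lemma 1, we check over one step that the remaining losses in states $0$ and $1$ are bounded by
$$X=\lambda x(u)+\gamma\epsilon D+c\,(w(A_u)-w(B))^+,\qquad Y=\lambda y(u)+\epsilon D .$$
If $B=N$, the game is over. If $A_u=N$, then (5) gives $h(B)\le D/n\le\epsilon D$, and the bounds hold. Assume that neither is the case.

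*State 0.* Call the last term of $X$ the debt. The real cost of the step plus the new debt equals $c(w(A')-w(B))^+$. This is at most the old debt plus $c(w(A')-w(A_v))$. By (1), the loss is at most the old debt plus $\lambda x(v)+\gamma\epsilon D$. Since $x(v)\le x(u)$, it is at most $X$.

*State 1.* Put $\mu=P_1y(v)$, so that $\mu\le\min\{D,P_1y(u)\}\le\min\{D,h(A_u)\}$. The loss is at most $d+(1-d/h(B))(\lambda\mu+\epsilon D)$, while $y(u)\ge d+(1-d/h(A_u))\mu$. With $\nu=D/h(A_u)$ and $\nu'=D/h(B)$, it therefore suffices to show that
$$\lambda(\mu/D)(\nu-\nu')\le\epsilon(1+\nu').$$
This is clear if $\nu\le\nu'$. Otherwise we use $\mu/D\le\min\{1,1/\nu\}\le2/(1+\nu)$. The left-hand side is then at most $2\lambda(1+\nu')(\psi(A_u)-\psi(B))$. The inequality follows from (5) and $2\lambda/(n+1)=\epsilon$.

Initially $X=(1+2\epsilon)\xi$, and $\xi\le V_\sigma+Q$. ∎

## Appendix E: Proof of Theorem 2.A

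Let the observation be binary. An alert has probability $1$ in state $1$ and probability $a\in(0,1)$ in state $0$. This pair is TP2.

*Playbook.* After each alert, stop with probability $d/(d+R/l)$, where $l$ actions remain. Every step of intrusion then has expected loss $0$. The first false alert has expected cost $cd/(R+Ld)$, and each later one costs at most $c$. Hence
$$V_\sigma\le\frac{\gamma ac}{1-\gamma}\Big(\frac d{R+Ld}+O(a)\Big),\tag{6}$$
where the implied constant depends only on $\gamma$.

*A bundle other than $N$.* Let $q$ be the probability that the stop is used by step 2, given that the first observation is an alert. An attacker that starts at step 3 if the stop has been used, and never otherwise, obtains at least $aq\gamma^3d$. An attacker that starts at step 1 and aborts at step 3 obtains at least $\gamma(d-q(d+RH_L))$. So the loss exceeds a positive number that does not depend on $c$.

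*The bundle $N$.* Let $V$ be the loss, so that $V\le cH_L$. Suppose that an optimal strategy does not surely stop at step 1. A stop at step 1 costs $cH_L\ge V$, so the loss conditional on no such stop is also at most $V$. Let $q$ be the conditional probability of stopping at step 2 after an alert. An attacker that waits, and one that intrudes for one step, give
$$V\ge\gamma\big(aq\,cH_L+(1-a)V\big),\qquad V\ge\gamma\big(d-q(d+RH_L)\big).$$
Therefore
$$V\ge\frac{\gamma ac}{1-\gamma+\gamma a}\cdot\frac{d-cH_L/\gamma}{R+d/H_L}.\tag{7}$$
This also holds if the strategy surely stops at step 1, since then $V=cH_L$.

For small $c$, the best bundle is $N$. Divide (7) by (6), let $c\to0$, and then let $a\to0$. The ratio tends to $\kappa$. ∎

## Appendix F: Proof of Theorem 2.B–D

We first describe a continuous-time model. Fix $0<a_1<\dots<a_M$ and $b_1>\dots>b_M>0$. Alerts of priority $i$ arrive as independent Poisson processes with rates $\beta_i=1/a_i-1/a_{i+1}$, where $1/a_{M+1}=0$.

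Given $I\subseteq\{1,\dots,M\}$, an intrusion is prevented at rate $1/b_i$, where $i$ is the largest element of $I$ that does not exceed the highest priority seen. The rate is $0$ if there is no such element. Let $\Phi(I)$ be the mean lifetime of the intrusion. For non-empty $I=\{i_1<\dots<i_n\}$,
$$\Phi(I)=\frac{\prod_{j=1}^n(a_{i_j}+b_{i_j})}{\prod_{j=1}^{n-1}(a_{i_{j+1}}+b_{i_j})}.\tag{8}$$

To see this, let $T_j$ be the mean time survived before the first alert of priority at least $i_j$, and let $T_{n+1}=\Phi(I)$. Then $T_1=a_{i_1}$, and the intrusion survives until that alert with probability $T_j/a_{i_j}$. The probability of being prevented at rate $1/b_{i_j}$ is thus
$$(T_{j+1}-T_j)/b_{i_j}=T_j/a_{i_j}-T_{j+1}/a_{i_{j+1}},$$
where the last term is absent for $j=n$. Solving this recursion gives (8).

If only the first alert determines the prevention rate, the mean lifetime is $\Psi=a_1+a_1\sum_i\beta_ib_i$.

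**Lemma 3.** *For every $\varepsilon>0$ there are two TP2 instances with $Q\le\varepsilon$ and $Ld/R\le\varepsilon$ and the following properties.*

*(i) In the first, $V_\sigma\le\Phi(\{1,\dots,M\})+\varepsilon$ for some $\sigma$, and $V_n\ge\min_{1\le|I|\le n}\Phi(I)-\varepsilon$ for all $n$.*

*(ii) In the second, $V_{\rm sel}\le\Psi+\varepsilon$ and $V_{\rm ord}\ge\min_i\Phi(\{i\})-\varepsilon$.*

*Proof.* **Scales.** Fix a small $\zeta\in(0,1/2)$ and let $\bar\Phi=\max_{I\neq\emptyset}\Phi(I)$. Choose $\tau\ge\bar\Phi$ such that truncating the lifetime at $\tau$ lowers each $\Phi(I)$, $I\ne\emptyset$, by at most $\zeta$. Set $c=1$, $\delta=\zeta/\tau$, $U_0=0$ and $\Lambda_0=1$. For $i=1,\dots,M+1$ in turn, set
$$U_i=U_{i-1}+2+2\bar\Phi\,\big((M+1)/\delta\big)^2\exp(\tau\Lambda_{i-1}/a_1).$$
If $i\le M$, also choose $\alpha_i>0$ so small that $\alpha_i(U_i+1)\le\zeta\delta/M$ and $\Lambda_i:=\beta_i/\alpha_i\ge\Lambda_{i-1}$.

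**Actions.** Choose $L$ with $H_L\ge U_{M+1}+1$. For $i\le M$, let $l_i$ be the largest $l$ with $H_L-H_l\ge U_i$. Then $l_1>\dots>l_M\ge2$. Moreover $l_i\le Le^{-U_i}\le Le^{-2i}$, so $\sum_il_i<L$.

Choose sets $E_i\subseteq N\setminus\{g\}$ of size $l_i-1$. They are nested in instance (i) and pairwise disjoint in instance (ii). Let $A_i=N\setminus(E_i\cup\{g\})$, so that $U_i\le w(A_i)\le U_i+1$. The *level* of a configuration is the largest $i$ for which it contains $A_i$, or $0$ if there is none.

**Time-steps.** With these choices fixed, let $\Delta\to0$. Set $d=\Delta$, $R=\sqrt\Delta$ and $\gamma=1-\delta\Delta$. Then $Q\to0$ and $Ld/R\to0$. Set $\phi=\Delta/b_i$ at level $i\ge1$ and $\phi=0$ at level $0$. Let $f_0(i)=\alpha_i\Delta$ and $f_1(i)=\beta_i\Delta$, and put the remaining mass on the observation $0$. The likelihood ratios are non-decreasing.

**Upper bounds.** In (i), follow a playbook that has every $A_i$ as a prefix, and stop whenever the level is below the highest priority seen. In (ii), apply $A_i$ one action at a time, where $i$ is the priority of the first alert, and do nothing else. In both cases the expected discounted cost in state $0$ is at most $\sum_i\alpha_i(U_i+1)/\delta\le\zeta$.

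Reaching a level takes at most $L$ steps, and $L\Delta\to0$. The geometric waiting times for alerts and for prevention, multiplied by $\Delta$, converge to exponential ones and have uniformly exponential tails. In (i), an intrusion therefore causes at most $\Phi(\{1,\dots,M\})+o(1)$, whenever it starts. In (ii), it causes at most $\Psi+o(1)$ unless a false alert precedes it. That event has discounted probability at most $\sum_i\alpha_i/\delta\le\zeta$, and the intrusion then causes at most $b_1+o(1)$.

**Lower bounds.** It suffices to consider a defender strategy with worst-case loss at most $\bar\Phi$. Let $T=\lfloor\tau/\Delta\rfloor$, so that $\gamma^T\ge1-\zeta\ge1/2$. Let $\mathbb P_s$ be the law of the observations and moves in steps $1,\dots,T+1$ when all observations are drawn from $f_s$ and prevention is ignored.

For $1\le i\le M+1$, let $F_i$ be the event that, within these steps, the defender reaches weight at least $U_i$ before seeing a priority of at least $i$. The attacker that never starts shows that $\mathbb P_0[F_i]\le2\bar\Phi/U_i$.

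We have $\sum_{o<i}f_1(o)^2/f_0(o)\le\chi$, where $\chi=1+\Delta\Lambda_{i-1}/a_1$. Take the squared likelihood ratio of the first $t$ observations, set it to zero once a priority of at least $i$ appears, and divide it by $\chi^t$. This process is a $\mathbb P_0$-supermartingale. Stopping it when $F_i$ occurs and applying the Cauchy–Schwarz inequality gives
$$\mathbb P_1[F_i]^2\le\chi^T\,\mathbb P_0[F_i]\le\exp(\tau\Lambda_{i-1}/a_1)\,\frac{2\bar\Phi}{U_i}\le\Big(\frac\delta{M+1}\Big)^2 .$$
Hence, with $\mathbb P_1$-probability at least $1-\delta$, no $F_i$ occurs. In that case the level never exceeds the highest priority seen, and neither $N\setminus\{g\}$ nor $N$ is reached.

Let $I$ be the set of positive levels of the other configurations available to the defender. The attacker that starts at once and never aborts obtains at least
$$(1-\zeta)\big(\Phi(I)-\zeta-\tau\delta-o(1)\big)-Q,$$
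where $\tau\delta=\zeta$. For $I=\emptyset$, the same bound holds with $\tau\ge\bar\Phi$ in place of $\Phi(I)$.

A defender with $n$ prefixes has $|I|\le n$. In (ii), every playbook has $|I|\le1$, because $A_i\cup A_j=N\setminus\{g\}$ for $i\ne j$. Choosing $\zeta$ and then $\Delta$ small proves the lemma. ∎

We apply Lemma 3 with $M$ large and its $\varepsilon$ small.

*Proof of Theorem 2.B.* Use instance (i) with $a_i=i/(M+1)$ and $b_i=1-a_i$. By (8), $\Phi(\{i\})=1$ for every $i$, while
$$\Phi(\{1,\dots,M\})=\Big(1+\frac1{M+1}\Big)^{-(M-1)}\longrightarrow\frac1e .$$

*Proof of Theorem 2.C.* Use instance (i) with $a_i=\tan\vartheta_i$ and $b_i=\cot\vartheta_i$, where $\vartheta_i=i\pi/(2M+2)$. The angles $\vartheta_i$, $i\in I$, cut $[0,\pi/2]$ into $|I|+1$ intervals. By (8), $\Phi(I)$ is the product of the secants of their lengths. The function $\ln\sec$ is convex and vanishes at $0$, so $\Phi(I)\ge\sec^{n+1}\frac\pi{2n+2}$ for $1\le|I|\le n$. On the other hand, $\Phi(\{1,\dots,M\})=\sec^{M+1}\frac\pi{2M+2}\to1$.

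*Proof of Theorem 2.D.* Use instance (ii) with $a_i=1/e+(i-1)(1-1/e)/M$ and $b_i=1-a_i$. Then $\Phi(\{i\})=1$ for every $i$, while
$$\Psi\longrightarrow\frac1e+\frac1e\int_{1/e}^1\frac{1-a}{a^2}\,da=1-\frac1e .$$

In all three cases $Q\to0$, while Theorem 1.B keeps $V_{\rm free}$ bounded away from $0$. This gives the last statement of Theorem 2. ∎
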